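# Polynomial Time Costs Exponentially More Communication in Distributed Novel Word Detection, Assuming Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed topic modeling should be cheap in both computation and communication. Assuming the planted clique conjecture for polynomial-size circuits, we show that the two goals can be attainable separately and unattainable together. We study novel word detection in separable topic models with $W$ words of comparable frequency, a bounded number of topics, a fixed document length, and a small constant conditioning parameter. Each topic has at least $W^{\alpha}$ novel words and each server holds $W^{2-\lambda}$ documents, where $0<\lambda<\alpha<1/2$. With unlimited computation, $O(\log W)$ bits suffice. If $3\alpha<1+\lambda$, every polynomial-time protocol needs $\Omega(W^{1-\alpha})$ bits, however many rounds it uses. Given order $W^\lambda\log W$ servers, a polynomial-time protocol matches this bound up to a factor $\log^2W$. For the remaining exponents we prove a weaker, still polynomial, lower bound. The proof inserts decoys that efficient protocols cannot notice and that even unbounded protocols cannot cheaply discard.

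## 1 Introduction

A topic model is *separable* if every topic has a *novel* word, one that occurs in no other topic. Finding these words is the central step in provable topic discovery (Arora et al., 2012, 2013). Ding, Rohban, Ishwar and Saligrama (2014) studied this step for a corpus spread over $L$ servers with $H$ documents each, and gave two polynomial-time schemes.

In *index passing*, a server names words that look extreme in its own data. This takes $O(\log W)$ bits for a vocabulary of size $W$, but needs a very large $H$. In *value passing*, a server sends vectors of length $W$, and only the total number of documents has to be large.

Can the long messages be avoided? If a server's documents do not determine any novel word, there is a statistical reason to communicate. We show that there is also a purely computational reason. In a polynomially wide range of $H$, three things hold at once under the planted clique conjecture:

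1. One server's documents determine the answer, which is $O(\log W)$ bits long.
2. The answer can be computed from the pooled corpus in polynomial time.
3. Every polynomial-time protocol must exchange polynomially many bits.

Suppose each topic has at least $k=W^\alpha$ novel words. Table 1 gives the resulting picture for $\alpha\le1/3$. In its middle row, efficient protocols gain at most logarithmic factors from the fact that every server already holds the answer. As $\alpha\to0$, their cost approaches the linear dependence on $W$ of value passing.

**Table 1:** Total bits for novel word detection over the class of Definition 1, with $0<\alpha\le 1/3$, a sufficiently small constant $\gamma$, and $LH\ge CW^2\log W$. The notation $\widetilde\Theta$ hides a factor $\log^2W$. Only the starred lower bound uses the conjecture.

| Documents per server | Unlimited computation | Polynomial time |
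|---|---|---|
| $H=W^{2-\lambda}$, $\alpha<\lambda<1/2$ | $\widetilde\Theta(W/k)$ | $\widetilde\Theta(W/k)$ |
| $H=W^{2-\lambda}$, $0<\lambda<\alpha$ | $O(\log W)$ | $\widetilde\Theta(W/k)^{*}$ |
| $H\ge CW^2\log W$ | $O(\log W)$ | $O(\log W)$ |

The method also applies to servers holding random $n$-vertex graphs with a common planted dense subgraph. Under the same conjecture, and for a suitable size and density of that subgraph, the gap is $O(\log n)$ against $n^{2-\epsilon}$ bits. The latter is nearly the size of a whole graph.

### 1.1 Related Work

Ding, Ishwar and Saligrama (2015) developed the random projection approach further, and Yan et al. (2026) studied statistical rates for federated anchor-word models. To our knowledge, no earlier lower bound for distributed topic modeling exploits limits on computation.

Communication lower bounds for estimation are well developed (Shamir, 2014; Braverman et al., 2016). Several concern planted problems (Rashtchian et al., 2021; Dudeja and Hsu, 2022; Garg et al., 2026). They all allow unlimited local computation, so no bound of that kind can exceed $O(\log W)$ in our regime. Reductions from planted clique (Berthet and Rigollet, 2013; Hajek et al., 2015) show that a centralized problem is hard, whereas our centralized problem is easy. Harsha et al. (2007) obtained tradeoffs between communication and computation for specially constructed functions under cryptographic assumptions. Here the tradeoff arises in a standard statistical model, and its size is determined up to logarithms.

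Several of our tools come from earlier work:

- Lemmas 2 and 3 are variants of hardness amplification for planted clique. They use the subsampling idea of Hirahara and Shimizu (2024) and a low-degree analysis in the spirit of Nagda and Raghavendra (2025), who also construct planted distributions that are very hard to detect.
- The minimax step is the one behind hard-core and dense model theorems (Impagliazzo, 1995; Reingold et al., 2008; Maurer and Tessaro, 2010).
- The Hellinger arguments follow Bar-Yossef et al. (2004), Jayram (2009) and Braverman et al. (2016).
- Averaging over subsets is due to Bhattacharyya and Kannan (2020). Expanding a vertex into a group follows Hajek et al. (2015).

The new step is to overlay many private decoys on each server's data, which turns computational hardness into a lower bound on communication.

Section 2 gives the model and the geometric idea. Section 3 presents two protocols, and Section 4 states the lower bounds. Section 5 discusses their scope. The longer proofs are in the supplementary material.

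## 2 Topic Geometry and Decoys

Let $\boldsymbol\beta$ be a column-stochastic $W\times K$ matrix with $K\ge2$. A document consists of $N\ge2$ independent words drawn from $\boldsymbol{\beta\theta}$, where $\boldsymbol\theta$ is drawn afresh from a prior. Documents are independent, and $N$ is fixed. Put $\mathbf a=\mathbb E\boldsymbol\theta$, $\mathbf p=\boldsymbol\beta\mathbf a$, and

$$\mathbf R'=\operatorname{diag}(\mathbf a)^{-1}\,\mathbb E[\boldsymbol{\theta\theta}^\top]\operatorname{diag}(\mathbf a)^{-1},\qquad \boldsymbol\beta'=\operatorname{diag}(\mathbf p)^{-1}\boldsymbol\beta\operatorname{diag}(\mathbf a),\qquad \mathbf E=\boldsymbol\beta'\mathbf R'\boldsymbol\beta'^\top .$$

The first two words of a document equal $(u,v)$ with probability $p_up_vE_{uv}$. The rows of $\boldsymbol\beta'$ are probability vectors, and $w$ is novel for topic $j$ exactly when $\beta'_{wj}=1$.

**Definition 1.** The class $\mathcal M(k,\gamma)$ consists of the models in which:

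1. every $a_j\ge\gamma$, and $\mathbf R'$ is $\gamma$-simplicial, meaning that each row is at Euclidean distance at least $\gamma$ from the convex hull of the others;
2. $\gamma/W\le p_w\le 1/(\gamma W)$ for every word $w$;
3. every topic has at least $k$ novel words, and $\max_j\beta'_{wj}\le1-\gamma$ for every non-novel word $w$.

Throughout, $\gamma$ is a constant, so $K\le1/\gamma$ is bounded. Unless stated otherwise, $k=\lceil W^\alpha\rceil$ and $H=\lceil W^{2-\lambda}\rceil$ with fixed $\alpha,\lambda\in(0,1/2)$. Constants may depend on all fixed parameters. A *$\rho$-random subset* contains each element independently with probability $\rho$.

**Protocols.** Polynomially many servers write bits on a public board, using private and public coins. The board and the public coins determine who writes next, when to stop, and the output. Messages from a fusion center are therefore free. The *cost* is the maximum total number of bits written.

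A protocol is *efficient* if all these decisions, and all written bits, are computed by polynomial-size circuits. This includes every polynomial-time protocol. A protocol *solves* $\mathcal M(k,\gamma)$ if, given $K$, it outputs one novel word for each topic with probability at least $2/3$ under every model in the class.

**Geometry.** Let $\mathbf v_j$ be the $j$-th column of $\mathbf R'^{1/2}$, and let $\boldsymbol\phi_w=\sum_j\beta'_{wj}\mathbf v_j$. Then $E_{uv}=\langle\boldsymbol\phi_u,\boldsymbol\phi_v\rangle$, and the novel words sit at the vertices $\mathbf v_j$. The entries of $\mathbf R'$ are at most $1/\gamma$, so $\|\mathbf R'^{1/2}\|\le1/\gamma$. Hence each vertex is at distance at least $\gamma^2$ from the hull of the others. Set $\zeta=\gamma^4/100$.

**Lemma 1.** *Consider a finite family of convex combinations of the vertices that has a member within $\zeta$ of every vertex. Suppose its inner products are known within $\zeta^2$. In time polynomial in the size of the family, one can select $K$ members such that, for each $j$, one of them has weight at least $1-\gamma^2/25$ on $\mathbf v_j$.*

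*Proof.* The squared distance from a member to any convex combination of members is known within $4\zeta^2$. Select the $K$ members that minimize the largest estimated squared distance from a member to their hull. The $K$ members near the vertices have true value at most $\zeta^2$, so the selected ones have true value at most $9\zeta^2$.

Thus $\mathbf v_j$ is within $4\zeta$ of a convex combination of selected members. If that combination has weight $y$ on $\mathbf v_j$, then $(1-y)\gamma^2\le4\zeta$. Some selected member has weight at least $y$ on $\mathbf v_j$. □

**Decoys.** When $W^2/k\ll H\ll W^2$, one server cannot estimate individual entries of $\mathbf E$. It can estimate averages over all $k\times k$ blocks, so it could find the novel words by exhaustive search for an unusual block.

Imagine inserting many false blocks into the data, independently at each server. The true block is then distinguished only by being shared, and finding it requires communication whatever the computing power. If no efficient test can notice the insertion, even a test that knows the true block, then an efficient protocol must pay this cost on the original data too. The decoys appear only in the proof.

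## 3 Distributed Novel Word Detection

Let $\hat p_w$ be the empirical frequency of $w$ among the first words of the documents at server 1. For a collection of $M$ documents, let $n_{uv}$ count those that begin with $(u,v)$, and put $\widehat E_{uv}=n_{uv}/(M\hat p_u\hat p_v)$. Below, $C$ is a sufficiently large constant.

### 3.1 Index passing with exhaustive search

**Algorithm 1** (run by server 1 alone)

1. Set $s=\lceil CW^2\log W/H\rceil$. For each set $A$ of $s$ words, let $\boldsymbol\phi_A$ denote the average of $\boldsymbol\phi_w$ over $A$.
2. Estimate $\langle\boldsymbol\phi_A,\boldsymbol\phi_{A'}\rangle$ by the average of $\widehat{\mathbf E}$ over $A\times A'$.
3. Select $K$ sets by Lemma 1, and send one uniformly random word from each.

**Proposition 1.** *If $\lambda<\alpha$, then for large $W$ Algorithm 1 solves $\mathcal M(k,\gamma)$ at cost $O(\log W)$, in time $\exp(O(W^\lambda\log^2W))$. If instead $H\ge CW^2\log W$, it does so in polynomial time.*

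### 3.2 Value passing in polynomial time

**Algorithm 2**

1. Use $L_0=\lceil CW^2\log W/H\rceil$ servers, and let $\widehat{\mathbf E}$ refer to their pooled documents. To reveal some of its entries, each server sends its nonzero counts among those entries, followed by an end marker.
2. Publicly sample a set $U$ of $\lceil CW/k\rceil$ words. Reveal $\hat p_u$ and $\widehat E_{uu}$ for $u\in U$.
3. While some $v\in U$ satisfies $\widehat E_{uu}+\widehat E_{vv}-2\widehat E_{uv}>\zeta^2/2$ for all previously picked $u$, pick $v$ and reveal its row on $U$.
4. Apply Lemma 1 to the picked words and output the result.

**Proposition 2.** *If $L\ge L_0$, then for large $W$ Algorithm 2, stopped at a suitable budget, solves $\mathcal M(k,\gamma)$ in polynomial time and $O(1)$ rounds, at cost $O(W^{1-\alpha}\log^2W)$.*

## 4 Theoretical Analysis

We use the planted clique conjecture in its non-uniform form. See Barak et al. (2019) for evidence.

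**Conjecture PC.** *Let $\epsilon>0$ and $\kappa_n\le n^{1/2-\epsilon}$. For every polynomial-size circuit family and all large $n$, the acceptance probabilities on $G(n,1/2)$ and on $G(n,1/2)$ with a uniformly placed $\kappa_n$-clique differ by at most $1/2$.*

**Theorem 1.** *Assume PC. Fix $N\ge2$, $0<\lambda<\alpha<1/2$, and $\xi>0$ with*

$$\xi\le1-\alpha\qquad\text{and}\qquad\xi<2-4\alpha+\lambda .$$

*There is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, every efficient protocol that solves $\mathcal M(k,\gamma)$ has cost $\Omega(W^\xi)$. This holds already for two topics, and for any number of rounds.*

When $3\alpha<1+\lambda$ we may take $\xi=1-\alpha$. Algorithm 2 is then optimal among efficient protocols up to a factor $\log^2W$, although Algorithm 1 costs only $O(\log W)$.

Theorem 1 follows from a result on random arrays. For $S\subseteq[n]$ and an integer $r\ge1$, let $\mathbb G_S^r$ be the law of independent signs $x_{uv}\in\{\pm1\}$, $u\le v$, with

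$$\mathbb E\,x_{uv}=\begin{cases}1&u=v\in S,\\ 1/r&u\ne v,\ \ u,v\in S,\\0&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Assume PC. Fix $0<\tau<1/2$ and $0<\eta<2-4\tau$. There is an integer $r$ with the following property. Let $S$ be a $\rho$-random subset of $[n]$, where $\rho=n^{\tau-1+o(1)}$. Given $S$, let the servers hold independent samples of $\mathbb G^r_S$. Then an efficient protocol of cost $T$ outputs an element of $S$ with probability at most*

$$13\sqrt{T(\rho+n^{-\eta})}+o(1).$$

*If the diagonal entries are withheld, the term $\rho$ can be dropped.*

Without its diagonal, the array is a graph of density $1/2$ with a planted subgraph of density $1/2+1/(2r)$. By Hoeffding's inequality and a union bound, the densest set of $C\log n$ vertices lies mostly in $S$ with high probability. So one server can name a vertex of $S$ in quasi-polynomial time, using $O(\log n)$ bits. Averaging $C\log n$ graphs reveals $S$ in polynomial time. Yet efficient protocols need $\Omega(n^\eta)$ bits, and $\eta$ can be arbitrarily close to $2$ when $\tau$ is small.

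The decoys come from the next lemma. Let $P_0=G(m,1/2)$, and let $P_1$ add a clique on a $\sigma$-random subset of the vertices. We write $P(f)$ for the expectation of $f$ under $P$.

**Lemma 2.** *Assume PC and fix $\epsilon,d>0$. For all large $m$ and all $\sigma\in[m^{-1+\epsilon},m^{-1/2-\epsilon}]$, there is a distribution $Q$ on $m$-vertex graphs such that:*

*(i) $|Q(f)-P_0(f)|\le m^{-d}$ for every Boolean circuit $f$ of size at most $m^d$;*

*(ii) $P_1(g)\le10\,Q(g)+m^{-d}$ for every function $g$ with values in $[0,1]$.*

By (i), a sample of $Q$ looks empty to efficient observers. By (ii), about a tenth of $Q$ is the planted distribution, even to unbounded observers. We do not need $Q$ to be efficiently samplable.

The first row of Table 1 needs no conjecture.

**Proposition 3.** *If $\lambda>\alpha$ and $\gamma$ is a sufficiently small constant, every protocol that solves $\mathcal M(k,\gamma)$ has cost $\Omega(W^{1-\alpha})$.*

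## 5 Discussion

Under PC, a communication rate that is optimal for unbounded servers can be exponentially smaller than any rate achievable in polynomial time. This happens even though the pooled problem is easy.

The results have several limits. For $3\alpha>1+\lambda$, the exponent of the efficient cost lies between $2-4\alpha+\lambda$ and $1-\alpha$, and we do not determine it. The constant $\gamma_0$ depends on $N$ and on the exponents. The fusion center must be efficient, as well as the servers. Finally, the bounds concern novel word detection. Our hard topics are close in $\ell_1$, so we claim nothing about estimating $\boldsymbol\beta$ to constant $\ell_1$ accuracy.

## Supplementary Material

### A Proofs of Propositions 1 and 2

Since $H\ge W^{3/2}$, with probability $1-o(1)$ we have $\hat p_w=(1+o(1))p_w$ uniformly in $w$.

Take sets $A,A'$ of size $s$. With $\mathbf p$ in place of $\hat{\mathbf p}$, the average of $\widehat{\mathbf E}$ over $A\times A'$ is a mean of $M$ independent variables in $[0,W^2/(\gamma s)^2]$. Their expectation is $\langle\boldsymbol\phi_A,\boldsymbol\phi_{A'}\rangle\le1/\gamma$. By Bernstein's inequality, the error exceeds $\zeta^2/200$ with probability at most $2\exp(-cMs^2/W^2)$. There are at most $W^{2s}$ pairs of sets. Therefore, with probability $1-o(1)$,

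$$Ms\ge CW^2\log W\quad\Longrightarrow\quad\text{all block averages of }\widehat{\mathbf E}\text{ have error at most }\zeta^2/100. \tag{1}$$

*Proof of Proposition 1.* We have $s\le k$, so every vertex equals some $\boldsymbol\phi_A$. By (1), Lemma 1 applies. A word that is not novel for topic $j$ has weight at most $1-\gamma$ on $\mathbf v_j$. Such words therefore form at most a $\gamma/25$ fraction of the set selected for $j$. The failure probability is at most $K\gamma/25+o(1)\le1/25+o(1)$.

The search takes time $W^{O(s)}$, and $s=1$ when $H\ge CW^2\log W$. □

*Proof of Proposition 2.* With probability at least $1-Ke^{-C}$, the set $U$ contains a novel word of every topic. Apply (1) with $s=1$ and $M=L_0H$. The picked points are more than $\zeta/2$ apart and lie in a ball of radius $\gamma^{-1/2}$ in $\mathbb R^K$, so there are $O(1)$ of them. At termination, every word of $U$ is within $\zeta$ of a picked word. Lemma 1 returns words whose weights exceed $1-\gamma$, and these are novel.

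With probability $1-o(1)$, every pooled count is $O(\log W)$. Each revealed entry then costs $O(\log^2W)$ bits over all servers, and $O(W/k)$ entries are revealed. The end markers cost $O(L_0)$ bits, which is smaller because $\lambda<1-\alpha$. We stop the protocol if it exceeds these bounds. □

### B Proof of Lemma 2

We first show that no efficiently recognizable event, even a rare one, is much more likely under $P_1$ than under $P_0$.

**Lemma 3.** *Under the hypotheses of Lemma 2, for all large $m$, every Boolean circuit $f$ of size at most $m^d$ satisfies $P_1(f)\le10P_0(f)+m^{-d}$.*

We use a standard consequence of hypercontractivity (O'Donnell, 2014, Chapter 9). If a function of uniform bits takes values in $[0,1]$ and has mean $\mu$, then for every $q\ge2$ its Fourier weight in degrees at most $i$ is at most

$$(q-1)^i\mu^{2-2/q}. \tag{2}$$

*Proof.* Suppose the claim fails for infinitely many $m$. Put $\mu=P_1(f)>m^{-d}$ and $\bar m=\lceil m^{1+\epsilon}\rceil$. For a graph $G$ on $\bar m$ vertices, let $\Phi(G)$ be the mean of $f$ on the subgraph induced by a uniform injection $[m]\to[\bar m]$.

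Under $G(\bar m,1/2)$ we have $\mathbb E\Phi=P_0(f)\le\mu/10$. Hence $\Phi<0.4\mu$ with probability at least $3/4$.

Let $\Psi(\kappa)$ be the mean of $\Phi$ when a $\kappa$-clique is planted. Its average over $\kappa\sim\mathrm{Bin}(\bar m,\sigma)$ is $\mu$. By a Chernoff bound, some $\kappa\in[\sigma\bar m/2,2\sigma\bar m]$ has $\Psi(\kappa)\ge0.9\mu$. This $\kappa$ is at most $4\sqrt m$, so PC applies to it. We show that $\Phi$ concentrates when such a clique is planted.

By symmetry, fix the clique's position. Write $\Phi=\sum_j\pi_j\Phi_j$, where $\pi_j$ is the probability that the sample contains $j$ clique vertices and $\Phi_j$ is the conditional mean. Let $\mu_j=\mathbb E\Phi_j$. The indices $j>4\sigma m$ have total weight $\exp(-\Omega(m^\epsilon))$.

Fix $j\le4\sigma m$. Let $F$ be $f$ averaged over vertex relabelings. Then $\Phi_j$ is the mean of $F(G[A])$ over a uniform $m$-set $A$ with $j$ clique vertices. Any $i$ given vertices all lie in $A$ with probability at most $\vartheta^i$, where

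$$\vartheta=8m^{-\epsilon}\ge\max\Big\{\frac j\kappa,\ \frac{m-j}{\bar m-\kappa}\Big\}.$$

Expand $F(G[A])$ in the edge variables outside the clique. By symmetry, the coefficient $c_\Gamma$ of an edge set $\Gamma$ is the same for every admissible $A$ containing its vertex set $V(\Gamma)$. So for any fixed admissible $A_0$,

$$\operatorname{Var}\Phi_j=\sum_{\Gamma\neq\emptyset}c_\Gamma^2\,\Pr(V(\Gamma)\subseteq A)^2\le\sum_{\Gamma\ne\emptyset,\ V(\Gamma)\subseteq A_0}c_\Gamma^2\,\vartheta^{|V(\Gamma)|}.$$

Choose a constant integer $\Delta$ with $\vartheta^\Delta\le m^{-2d-\epsilon}$. Sets with more than $\Delta^2$ edges have more than $\Delta$ vertices, so by Parseval they contribute at most $\vartheta^\Delta$. For the other sets, use (2) with $q=\ln m$. They contribute at most $\vartheta(\ln m)^{\Delta^2}e^{2d}(\mu_j+m^{-d})^2$.

Thus $\Phi_j$ has standard deviation at most $m^{-\epsilon/3}(\mu_j+m^{-d})$. By the triangle inequality, $\Phi$ has standard deviation $o(\Psi(\kappa))$. Hence $\Phi>0.6\mu$ with probability $1-o(1)$.

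Now estimate $\Phi$ from $\lceil m^{2d+1}\rceil$ random injections and compare the estimate with $\mu/2$. This test has advantage at least $3/4-o(1)$. Fixing the best injections gives a polynomial-size circuit, contradicting PC. □

*Proof of Lemma 2.* The distributions satisfying (ii) form a nonempty compact convex set $\mathcal Q$. Suppose none satisfies (i). By the minimax theorem, some convex combination $\psi$ of circuits of size at most $m^d$ and their negations has $Q(\psi)>P_0(\psi)+m^{-d}$ for all $Q\in\mathcal Q$.

By Hoeffding's inequality and a union bound over graphs, an average $\psi'$ of $O(m^{2d+2})$ of these circuits is everywhere within $m^{-d}/2$ of $\psi$. Therefore

$$Q(\psi')>P_0(\psi')\qquad\text{for all }Q\in\mathcal Q. \tag{3}$$

Each event $\{\psi'\ge u\}$ has a polynomial-size circuit. Lemma 3, with a larger exponent, gives $P_1(\psi'\ge u)\le10P_0(\psi'\ge u)+m^{-d}$ for all $u$.

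Remove mass $m^{-d}$ from $P_1$ where $\psi'$ is largest. Divide what remains by $10$, and put the missing mass on a minimizer of $\psi'$. The resulting $Q$ lies in $\mathcal Q$. For $u>\min\psi'$,

$$Q(\psi'\ge u)=\tfrac1{10}\big(P_1(\psi'\ge u)-m^{-d}\big)_+\le P_0(\psi'\ge u).$$

Integrating over $u$ contradicts (3). □

### C Proof of Theorem 2

Let $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. The Hellinger distance $h$ is a metric, $h^2$ is jointly convex, and total variation is at most $\sqrt2\,h$. Since $h^2$ is at most relative entropy, a transcript $\Pi$ and any random variable $Y$ satisfy

$$\mathbb E_Y\,h^2\big(\mathrm{Law}(\Pi\mid Y),\mathrm{Law}(\Pi)\big)\le I(Y;\Pi). \tag{4}$$

We also use $\sum_iI(Y_i;\Pi)\le I(Y_1,Y_2,\ldots;\Pi)$ for independent $Y_i$. Information is measured in bits.

**Lemma 4** (Jayram, 2009). *Suppose the inputs of a deterministic protocol are independent, and each has two possible laws. Let $\mathsf P_A$ be the law of the transcript when exactly the servers in $A$ use the second law. Then*

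$$h^2(\mathsf P_{[L]},\mathsf P_\emptyset)\le4\sum_lh^2(\mathsf P_{\{l\}},\mathsf P_\emptyset).$$

*Proof.* The probability of a transcript is a product with one factor per server. For disjoint $A,A'$ this gives $\mathsf P_A\mathsf P_{A'}=\mathsf P_{A\cup A'}\mathsf P_\emptyset$ pointwise, so $h(\mathsf P_A,\mathsf P_{A'})=h(\mathsf P_{A\cup A'},\mathsf P_\emptyset)$.

Pad $L$ to a power of two. Given a partition $A_1,\dots,A_q$ of the servers, merge its parts along a uniform perfect matching. Euclidean vectors satisfy $\sum_{i<j}\|z_i-z_j\|^2\le q\sum_i\|z_i\|^2$. Hence merging multiplies $\sum_ih^2(\mathsf P_{A_i},\mathsf P_\emptyset)$ by at most $q/(q-1)$ in expectation. Start from singletons and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. □

*Proof of Theorem 2.* We may assume $T\le n^2$. At most $T$ servers speak, and their inputs are i.i.d. given $S$. Numbering them in order of first appearance, we may assume $L\le n^2$. By averaging, fix the protocol's coins.

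**Parameters.** Put $t=\lceil n^\eta\rceil$. Choose $\epsilon>0$ with $3\epsilon<2-4\tau-\eta$, and set

$$m=n^{2\tau+\epsilon},\qquad\sigma=\frac{\rho n}m,\qquad\bar p=\frac{1+\rho}2,\qquad b=\frac m{n\bar p},\qquad r=\lceil5/\epsilon\rceil .$$

For large $n$ we have $tb^2\le n^{-\epsilon}$. Also $\sigma m=n^{\tau+o(1)}$ and $\sigma\sqrt m=n^{-\epsilon/2+o(1)}$. So Lemma 2 applies, with this $\sigma$ and a smaller constant in place of $\epsilon$, to every size in $[m/2,2m]$. Choose its exponent $d$ so large that its errors are at most $n^{-5}$ and it covers the circuits in Step 2 below. For sizes outside this interval, put $Q=P_0$.

**Blocks.** Let $D$ be a $\bar p$-random subset of $[n]$. Let $B$ be a $b$-random subset of $D$, and $S$ a $\sigma$-random subset of $B$. Then:

- $S$ is a $\rho$-random subset of $[n]$;
- given $S$, each other vertex lies in $D$ independently with probability $1/2$;
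- given $D$, the set $S$ is a $(\rho/\bar p)$-random subset of $D$.

A *block* is a vertex set together with a graph on it, written with signs ($+1$ for an edge). Given $D$, a *null block* is a fresh $b$-random subset of $D$ with a graph from $P_0$. A *decoy block* uses $Q$ instead. The *planted block* is $B$ with a uniform graph in which $S$ is made a clique.

From $D$ and a list of $t$ blocks, we assemble an array. Set $x_{uu}=1$ exactly for $u\in D$. For each pair $u<v$, independently choose a uniform $i\in[r]$. Copy $x_{uv}$ from the $i$-th block that contains both vertices, or use a fair sign if there is no such block.

We compare three experiments.

- *Plain.* Given $S$, each server independently draws $(D,B)$ from its conditional law. It puts a planted block at a uniform position $J\in[t]$ and fills the other positions with independent null blocks.
- *Decoy.* This is the same, with decoy blocks in place of the null blocks.
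- *Reference.* Each server independently draws $D$ from its marginal law and uses $t$ decoy blocks. Nothing depends on $S$.

In each experiment the protocol runs on the assembled arrays.

**Step 1: the plain experiment is close to the real one.** Given $S$, the diagonal has the correct law. Condition also on $D$, $J$ and the vertex sets of the blocks. If no pair lies in more than $r$ blocks, the off-diagonal entries are independent, with mean $1/r$ inside $S$ and mean $0$ elsewhere. This condition fails with probability at most $n^2(tb^2)^r\le n^{-3}$ per server. The total variation distance from the real inputs is therefore $o(1)$.

**Step 2: the protocol does not notice the decoys.** Replace the null blocks by decoys one at a time. For one replacement, condition on $S$, on all vertex sets, on the graphs of all other blocks, and on the assembly coins. The event that the output lies in $S$ is then computed from the one remaining graph by a circuit. Its size is bounded by a polynomial in $n$ that does not depend on $d$.

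By Lemma 2(i), the replacement changes the success probability by at most $n^{-5}$. There are at most $Lt\le n^4$ replacements, so the total change is $o(1)$.

**Step 3: with decoys, short transcripts reveal little.** Let $\mathsf P_0$ be the law of the transcript in the reference experiment, and $\mathsf P_S$ its law in the decoy experiment given $S$. We define two intermediate laws by changing only server $l$ in the reference experiment:

- under $\mathsf P_{S,l}$, it follows the decoy experiment given $S$;
- under $\mathsf P'_{S,l}$, it draws $D$ conditionally on $S$ but uses $t$ decoy blocks.

Lemma 4 and the triangle inequality give

$$h^2(\mathsf P_S,\mathsf P_0)\le8\sum_l\Big[h^2(\mathsf P'_{S,l},\mathsf P_0)+h^2(\mathsf P_{S,l},\mathsf P'_{S,l})\Big]. \tag{5}$$

All mutual informations below refer to the reference experiment. There, server $l$ has the set $D_l$ and the blocks $Y_l=(Y_{l1},\dots,Y_{lt})$.

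For the first term, let $A$ be an independent $(\rho/\bar p)$-random subset of $[n]$. The pair $(D_l\cap A,D_l)$ has the law of $(S,D)$. Write $D_{lv}$ for the indicator of $v\in D_l$. These indicators are independent, so conditioning on more of them only increases the information between another one and $\Pi$. By (4) and the chain rule,

$$\begin{aligned}\mathbb E_S\,h^2(\mathsf P'_{S,l},\mathsf P_0)&\le I(D_l\cap A;\Pi\mid A)\\&\le\mathbb E_A\sum_{v\in A}I(D_{lv};\Pi\mid D_{l1},\dots,D_{l,v-1})\le2\rho\,I(D_l;\Pi).\end{aligned} \tag{6}$$

For the second term, set $D_l=D$ in the reference experiment. Let $g_j(D,Y)\in[0,1]$ be the squared Hellinger distance by which the transcript's law changes when $Y_{lj}$ is replaced by the fixed block $Y$. By joint convexity,

$$h^2(\mathsf P_{S,l},\mathsf P'_{S,l})\le\mathbb E[g_J(D,Y)\mid S],$$

where $Y$ is the planted block. Now average over $S$. Given $(D,B)$, the graph of the planted block has law $P_1$. Also $|B|\in[m/2,2m]$ except with probability $e^{-\Omega(m)}$. Apply Lemma 2(ii), then (4), then the independence of the blocks given $D_l$:

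$$\begin{aligned}\mathbb E_S\,h^2(\mathsf P_{S,l},\mathsf P'_{S,l})&\le\frac{10}t\sum_{j}\mathbb E\,g_j(D_l,Y_{lj})+n^{-3}\\&\le\frac{10}t\sum_jI(Y_{lj};\Pi\mid D_l)+n^{-3}\le\frac{10}t\,I(Y_l;\Pi\mid D_l)+n^{-3}.\end{aligned} \tag{7}$$

The servers are independent in the reference experiment, so $\sum_lI(D_l,Y_l;\Pi)\le T$. Combining (5)–(7) gives

$$\mathbb E_S\,h^2(\mathsf P_S,\mathsf P_0)\le80\,T(\rho+1/t)+o(1).$$

In the reference experiment, the output lies in $S$ with probability at most $\rho$. In the decoy experiment it therefore does so with probability at most $\sqrt{160\,T(\rho+1/t)}+o(1)$. Steps 1 and 2 transfer this bound to the real inputs.

If the diagonal is withheld, take $\bar p=1$ and $D=[n]$ throughout. The term (6) then vanishes. □

### D Proof of Theorem 1

For an integer $\ell$, form $n=\lfloor W/(2\ell)\rfloor$ disjoint groups of words. Each group has $\ell$ words of sign $+1$ and $\ell$ words of sign $-1$. For $S\subseteq[n]$, let $y_w$ be the sign of $w$ if its group is in $S$, and let $y_w=0$ for all other words. Define the model $\mathcal T_S$ by

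$$\beta_{w1}=\frac{1+y_w}W,\qquad\beta_{w2}=\frac{1-y_w}W,\qquad\boldsymbol\theta=\Big(\frac{1\pm\omega}2,\frac{1\mp\omega}2\Big),$$

with the two values of $\boldsymbol\theta$ equally likely.

Here $p_w=1/W$, the rows of $\mathbf R'$ are $2\sqrt2\,\omega^2$ apart, and every non-novel word has $\boldsymbol\beta'_w=(1/2,1/2)$. Each topic has $\ell|S|$ novel words. So $\mathcal T_S\in\mathcal M(k,\gamma)$ whenever $\ell|S|\ge k$ and $\gamma\le\gamma_0:=\min\{1/2,\omega^2\}$.

Writing $e_i$ for the elementary symmetric polynomials, a document has probability

$$W^{-N}\sum_j\omega^{2j}e_{2j}(y_{w_1},\dots,y_{w_N}). \tag{8}$$

**Lemma 5.** *Fix $\delta>0$, $r$ and $N$, and suppose $H\ell^2/W^2\le W^{-\delta}$. There are a constant $\omega>0$ and a randomized map, independent of $S$, that turns a sample of $\mathbb G^r_S$ into $H$ documents from $\mathcal T_S$, up to total variation $O(W^{-2})$. For each value of its coins, the map is a polynomial-size circuit.*

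*Proof.* **From arrays to pairs.** We first generate $NH$ independent word pairs with law

$$W^{-2}(1+\nu y_wy_{w'}), \tag{9}$$

for a small constant $\nu>0$. Under (9), the groups of the two words have the same law as for a uniform pair. Given groups $u,v$, the product of the two signs has mean $\nu$ if $u,v\in S$, and mean $0$ otherwise. Given this product as well, the words are uniform.

Draw $NH$ uniform pairs, and leave unchanged those containing an ungrouped word. Assign each other pair to the *cell* $\{u,v\}$ of its groups. A cell's count is binomial with mean at most $8NW^{-\delta}$. Except with probability $O(W^{-2})$, every count is at most $c_0=\lceil4/\delta\rceil$. If this fails, output anything.

For a cell with $i\le c_0$ pairs, let $\mu_0$ be uniform on $\{\pm1\}^i$, and let $\mu_1$ have independent coordinates of mean $\nu$. Choose $\nu$ so that $|\mu_1/\mu_0-1|\le1/r$ for all such $i$. Draw the cell's sign products from

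$$\mu_0+r\,x_{uv}(\mu_1-\mu_0)\quad(u\ne v),\qquad\qquad\mu_0+x_{uu}(\mu_1-\mu_0)\quad(u=v).$$

These are probability distributions. Averaged over the array, they equal $\mu_1$ inside $S$ and $\mu_0$ elsewhere, independently across cells. Redrawing the words uniformly within their groups, subject to these products, gives (9).

**From pairs to documents.** For each document, take a random number $Z\le N/2$ of unused pairs, add $N-2Z$ uniform words, and shuffle. The resulting law is

$$W^{-N}\sum_j\nu^j\,\frac{\mathbb E\binom Zj}{\binom N{2j}}\,e_{2j}(y_{w_1},\dots,y_{w_N}).$$

This equals (8) if $\mathbb E\binom Zj=\binom N{2j}q^j$ for all $j$, where $q=\omega^2/\nu$. By binomial inversion, these equations are solved by

$$\Pr(Z=i)=\sum_{j=i}^{\lfloor N/2\rfloor}(-1)^{j-i}\binom ji\binom N{2j}q^j .$$

These numbers sum to one. For small $q$ the first term dominates, so they are positive. Choose $\omega$ accordingly.

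Once the coins are fixed, every output word depends on at most one array entry. This gives the circuit bound. □

*Proof of Theorem 1.* Choose $0<\delta<\lambda/2$ with $2\delta<2-4\alpha+\lambda-\xi$. Put $\ell=\lfloor W^{\lambda/2-\delta}\rfloor$ and $\rho=4k/W$. The hypothesis of Lemma 5 holds for large $W$, and

$$n\asymp W^{1-\lambda/2+\delta},\qquad\rho n\asymp n^\tau,\qquad\text{where }\ \tau=\frac{\alpha-\lambda/2+\delta}{1-\lambda/2+\delta}.$$

Moreover $n^{2-4\tau}\asymp W^{2-4\alpha+\lambda-2\delta}$. Thus $0<\tau<1/2$, and some $\eta<2-4\tau$ has $n^\eta\ge W^\xi$ for large $W$. Take $r$ from Theorem 2, and then $\omega$ from Lemma 5.

Suppose an efficient protocol solves $\mathcal M(k,\gamma)$ at cost $T$. We may assume $T\le W$ and, as before, $L\le W$. Let $S$ be $\rho$-random. The variable $\ell|S|$ has mean $(2-o(1))k$, and it exceeds $k$ with probability $1-o(1)$.

Each server converts its sample of $\mathbb G_S^r$ into documents by Lemma 5. The servers run the protocol and output the group of the first word it returns. This group is in $S$ with probability at least $2/3-o(1)$. Fixing the best coins makes the combined protocol efficient.

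Theorem 2 now gives $T(\rho+W^{-\xi})=\Omega(1)$. Since $\xi\le1-\alpha$, we have $\rho=O(W^{-\xi})$. Therefore $T=\Omega(W^\xi)$. □

### E Proof of Proposition 3

Use $\mathcal T_S$ with $\ell=1$ and a $\rho$-random $S$, where $\rho=4k/W$. Assume $T,L\le W$. Put $c_0=\lceil4/(\lambda-\alpha)\rceil$, and choose $\nu>0$ with $(1+\nu)^{c_0}\le2$.

By the second half of the proof of Lemma 5, we may give each server $NH$ pairs from (9) in place of documents. We may also fix the protocol's coins and make the cell of every pair public. The cells are independent of $S$.

Call $v\notin S$ *light* if no server has more than $c_0$ pairs in the cells $\{u,v\}$ with $u\in S\cup\{v\}$. For $|S|\le4k$, this count has mean $O(W^{\alpha-\lambda})$ at each server, so $v$ fails to be light with probability $O(W^{-3})$. The event $|S|>4k$ has probability $e^{-\Omega(k)}$. Hence the expected number of non-light $v\notin S$ is $o(1)$.

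Fix the cells and $S$, and let $\mathsf P_S$ be the law of the transcript. Let $Y_{lv}$ list server $l$'s sign products in the cells just described. For light $v$, passing from $S$ to $S\cup\{v\}$ changes only the laws of the $Y_{lv}$, each by a density of at most $2$. Lemma 4, convexity and (4) give

$$h^2(\mathsf P_{S\cup\{v\}},\mathsf P_S)\le8\sum_lI(Y_{lv};\Pi),$$

with information computed under $S$. The $Y_{lv}$ are independent over $l$ and $v\notin S$, so these bounds sum to at most $8T$.

Any event $\mathcal E$ satisfies $P(\mathcal E)\le2Q(\mathcal E)+4h^2(P,Q)$. Let $\hat v$ be the group of the first output word. Then

$$\Pr(\hat v\in S)=\frac\rho{1-\rho}\,\mathbb E\sum_{v\notin S}\mathsf P_{S\cup\{v\}}(\hat v=v)\le2\rho\,(2+32T)+o(1).$$

The left side is at least $2/3-o(1)$, so $T=\Omega(1/\rho)=\Omega(W^{1-\alpha})$. □
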